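# Supervised Contrastive Learning at Low Temperature: Spurious Local Minima with Norm-Bounded Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behnia and Thrampoulidis proved that the supervised contrastive loss, minimized over norm-bounded unconstrained features, has no spurious local minima when the dimension $d$ exceeds the number of classes $k$ and the temperature $\tau$ is large enough. For balanced data their condition is roughly $\tau>2/\log k$, and they conjectured that it can be relaxed. We show that it cannot be removed. On balanced training sets we construct spurious local minima at $\tau=1/(4d)$, with $d$ at least $96\%$ of the sample size $n$. No class is collapsed at these minima, and their excess loss grows like $\log k$. The temperature is optimal up to a factor $4+o(1)$: when the number and the sizes of the classes are $o(d)$, all local minima are global for $\tau\ge(1+o(1))/d$. For many balanced classes of size at least $57$, we also show that a guarantee valid at every temperature requires $d\ge n-2k$, while $d\ge n-k$ suffices.

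## I. Introduction

The supervised contrastive (SC) loss [1] trains an encoder by comparing pairs of samples. It rewards large inner products within a class and small ones across classes, and a temperature $\tau$ sets the scale of the comparison.

Networks trained long past zero training error tend to map each class to a single point, a phenomenon known as Neural-collapse (NC) [2]. It is usually studied in the *unconstrained features model* (UFM) [3]–[5], which treats the embeddings as free variables. The UFM is non-convex. An explanation of NC therefore has to account for its local minimizers as well as its global ones.

For the SC loss, this was done by Behnia and Thrampoulidis [6]. They consider embeddings in a ball and assume $d>k$ and
$$
\tau>\frac{2}{\log\big((n-1)/(n_{\max}-1)\big)},\tag{1}
$$
where $n_{\max}$ is the largest class size. Under these assumptions, every local minimizer is collapsed and globally optimal. They conjecture that (1) can be relaxed. The condition enters their proof through a single bound on a softmax probability, so one might expect it to be unnecessary. We show that some condition on $\tau$ is necessary, and we find its order in high dimension.

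### A. Related Works

**Neural-collapse.** With the cross-entropy loss, the UFM has no spurious local minima for $d>k$, both with weight decay [7] and with normalized features [8].

**Supervised contrastive loss.** Graf et al. [5] showed that, for balanced data, the global minimizers form a regular simplex. Vock, Duchesnay and Dufumier [9] proved that for unit-norm embeddings and $d\ge k$, the global minimizer is collapsed and unique up to rotation, for all class sizes and at every temperature. Their result removes the temperature from the description of global minimizers, but does not concern local ones. The closest work to ours is [6]. We use its gradient formula, its comparison of two samples from one class, and its convex certificate of optimality.

**Low-rank factorization.** The UFM is a Burer–Monteiro factorization [10] of a convex program, and rank-deficient local minimizers of such factorizations are global [11]. Waldspurger and Waters [12] constructed spurious minima at ranks up to about $\sqrt{2n}$. O'Carroll, Srinivas and Vijayaraghavan [13] reached rank $n/2$ for the Max-Cut program, where this is the largest possible [14]. These constructions choose a cost matrix to suit a given point. Here the objective is prescribed, and only the sample sizes, the dimension and the temperature can be chosen.

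### B. Contributions

Our main result is a family of non-collapsed, non-global local minimizers of the problem studied in [6] (Theorem 1). They occur on balanced data, for every value of $\tau d$ in $(0,1/4]$. We complement it by showing that all local minimizers are global if $d\ge\min\{k+n_{\max}+1/\tau,\ n-k\}$ (Theorem 2). The construction matches the first bound up to a factor $4+o(1)$ and the second up to an additive $k$. Finally, we show that stationary points are collapsed at every temperature for classes of size two, and that this fails for every larger size.

**Notations.** We write $[n]=\{1,\dots,n\}$. The columns of $H$ and $V$ are $h_i$ and $v_i$. The Euclidean inner product is $u\cdot v$, and the Frobenius inner product is $\langle\cdot,\cdot\rangle$. A *regular simplex* is a set of $s\ge2$ unit vectors with pairwise inner products $-1/(s-1)$. These vectors sum to zero, and their outer products sum to $s/(s-1)$ times the identity on their span.

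## II. Problem Setup

There are $n$ samples with labels $y_i\in[k]$, where $k\ge2$. Class $c$ has $n_c\ge2$ samples, and we write $i\in c$ for $y_i=c$. The embeddings form a matrix $H\in\mathbb R^{d\times n}$ with Gram matrix $G=H^\top H$.

### A. Unconstrained Features Model (UFM)

For $i\ne j$, define
$$
Z_i=\sum_{l\ne i}e^{G_{il}},\qquad P_{ij}=\frac{e^{G_{ij}}}{Z_i},\qquad Q_{ij}=\frac{\mathbf 1[y_i=y_j]}{n_{y_i}-1},
$$
and put $P_{ii}=Q_{ii}=0$. The SC loss is
$$
\mathcal L_{\rm SC}(H)=-\frac1n\sum_{i\ne j}Q_{ij}\log P_{ij}.\tag{2}
$$
As in [6], the temperature is absorbed into the norm bound. The problem is
$$
\min_H\ \mathcal L_{\rm SC}(H)\quad\text{subject to}\quad\|h_i\|^2\le\beta:=1/\tau\quad\text{for all }i\in[n].\tag{3}
$$

**Definition 1.** A class is *collapsed* if all its embeddings are equal, and *NC holds* if every class is collapsed. Problem (3) is *benign* if all its local minimizers are global. A local minimizer $H$ is *strict up to rotation* if every nearby feasible point has a larger loss, apart from the points $OH$ with $O$ orthogonal.

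### B. Optimality Conditions

Let $L=n\mathcal L_{\rm SC}$ and $A=\frac12(P+P^\top)-Q$. As a function of the symmetric matrix $G$, the loss $L$ is convex with gradient $A$. A feasible $H$ is *stationary* if there are multipliers $\lambda_i\ge0$, vanishing when $\|h_i\|^2<\beta$, such that
$$
HB=0,\qquad B:=A+\operatorname{diag}(\lambda).\tag{4}
$$
For a direction $V\in\mathbb R^{d\times n}$, put $E_{ij}=v_i\cdot h_j+h_i\cdot v_j$. Half the Hessian of the Lagrangian is the quadratic form
$$
\Psi(V)=\langle B,V^\top V\rangle+\frac12\sum_i\operatorname{Var}_i,\qquad \operatorname{Var}_i:=\min_{t\in\mathbb R}\sum_jP_{ij}(E_{ij}-t)^2.\tag{5}
$$

The following facts are standard. Appendix A gives the details.

**Proposition 1.**

(i) *A local minimizer is stationary, and $\Psi(V)\ge0$ whenever $v_i\cdot h_i=0$ for all $i$.*

(ii) *Let $H$ be stationary. Call $V$ tangent if $v_i\cdot h_i=0$ whenever $\lambda_i>0$. Suppose that $\Psi(V)>0$ for every tangent $V$ that is not of the form $\Omega H$ with $\Omega$ skew-symmetric. Then $H$ is a local minimizer, strict up to rotation.*

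(iii) *A local minimizer of rank less than $d$ has $B\succeq0$ and is global.*

## III. Results

We first state the lower bound and the guarantee that matches it. We then describe the construction, and end with the structure of stationary points.

### A. NC Can Fail at Local Optimal Solutions

**Theorem 1 (Spurious local minima).** *For every $\theta\ge4$ there is a $k_0(\theta)$ with the following property. Let $k\ge k_0(\theta)$, and let $a\ge2$ and $b$ be integers with $e^\theta/2\le b/a\le e^\theta$. Consider $k$ classes of size $m=a+b$, with*
$$
d=kb-1,\qquad \tau=\frac1{\theta d}.
$$
*Then (3) has a local minimizer $H$, strict up to rotation, at which no class is collapsed and*
$$
\mathcal L_{\rm SC}(H)-\min\mathcal L_{\rm SC}\ \ge\ \frac{a^2}{4m^2}\log k.
$$

Since $a/m\ge1/(1+e^\theta)$, the excess loss is unbounded as $k$ grows with $\theta$ fixed. Also, $k_0$ does not depend on the class size. We may thus fix $k$ and let $d\to\infty$, so no assumption of the form $d\ge f(k)$ can replace the temperature condition.

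The authors of [6] also hypothesize that gradient descent eventually reaches a global solution. This needs a restriction on the temperature or on the initialization.

**Corollary 1.** *In the setting of Theorem 1, there is a set of initial points of positive volume from which projected gradient descent, with any sufficiently small step size, never attains a loss below $\mathcal L_{\rm SC}(H)$.*

*Proof.* Let $\operatorname{dist}$ denote distance to the orbit $\{OH\}$. Choose $\rho>0$ such that $L>L(H)$ at all feasible points with $0<\operatorname{dist}\le2\rho$. By compactness, there is $L_1>L(H)$ such that $L\ge L_1$ at all feasible points with $\rho\le\operatorname{dist}\le2\rho$. A small projected gradient step does not increase $L$ and has length at most $\rho$. The iterates therefore never leave the non-empty, relatively open set $\{\operatorname{dist}<\rho,\ L<L_1\}$. ∎

### B. UFM: Temperature and Dimension Thresholds

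**Theorem 2 (Benign landscape).** *For arbitrary class sizes, suppose that*
$$
d\ge k+n_{\max}+1/\tau\qquad\text{or}\qquad d\ge n-k.
$$
*Then every local minimizer of (3) is global and satisfies NC.*

When $k+n_{\max}=o(d)$, the two theorems place the worst-case critical temperature between $1/(4d)$ and $(1+o(1))/d$.

**Corollary 2 (Temperature).** *Write $\tau=1/(\theta d)$.*

(i) *If $\theta<1$, then (3) is benign whenever $k+n_{\max}\le(1-\theta)d$.*

(ii) *If $\theta\ge4$, then there are balanced non-benign instances with $(k+n_{\max})/d$ arbitrarily small.*

(iii) *If $\theta=4$, then every balanced training set with class size $m\ge57$ and $k\ge\max\{k_0(4),4\}$ is non-benign for some $d\ge0.96\,n$.*

*Proof.* Part (i) follows from Theorem 2. For (ii), let $k,b\to\infty$ in Theorem 1. For (iii), take $a=\lfloor2m/57\rfloor\ge2$ and $b=m-a$. Then $e^4/2<27.5\le b/a\le41.75<e^4$, and $d\ge\frac{55}{57}n-1\ge0.96\,n$. ∎

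Without a condition on $\tau$, the required dimension is close to the number of samples.

**Corollary 3 (Dimension).** *Take $k$ classes of size $m\ge57$, with $k$ sufficiently large in terms of $m$. Let $d^*$ be the least integer such that (3) is benign for all $d\ge d^*$ and all $\tau>0$. Then*
$$
n-2k\le d^*\le n-k.
$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $a=2$, $b=m-2$ and $\theta=\log b\ge4$. Here $d=n-2k-1$. ∎

### C. Construction and Proof Outline

**The configuration.** Split each class into $a$ *cores* and $b$ *spikes*. Decompose $\mathbb R^{kb-1}$ orthogonally into one subspace of dimension $k-1$ and $k$ subspaces of dimension $b-1$. Place a regular simplex $\mu_1,\dots,\mu_k$ in the first subspace, and a regular simplex $e_{c1},\dots,e_{cb}$ in the $c$-th of the others. In class $c$, set
$$
h_{\rm core}=\xi\mu_c,\qquad h_{\text{spike }j}=\eta\mu_c+re_{cj},\qquad \eta^2+r^2=\beta.\tag{6}
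$$
If $b=1$, we take $r=0$ and omit $e_{c1}$.

The cores will lie near the origin, while the spikes lie on the boundary of the ball. The cores of a class could increase their mutual inner products by moving outward together. This gives a negative contribution to the first term of (5). However, the $d+1$ spikes surround the origin, with second moment close to $\beta/d=\theta$ in every direction. Any motion of the cores therefore incurs a variance cost proportional to $\theta$. We show that this cost prevails for $\theta\ge4$, even when the spikes move too.

Put $q=1/(m-1)$. We work along sequences of triples $(k,a,b)$ such that
$$
k\to\infty,\qquad a\ge2,\qquad aq\to\alpha>0,\qquad bq\to\nu>0.\tag{7}
$$
Throughout, $\theta$ is fixed, $d=kb-1$, $\beta=\theta d$, and $\omega:=e^{-\theta}\nu/\alpha$.

**Lemma 1 (Existence).** *Let $\theta>0$ and assume (7). For large $k$ there is a stationary point of the form (6), with $\xi\to0$, whose multipliers are zero on the cores and positive on the spikes. For distinct $i,j$ in one class, $P_{ij}/q=\Theta(1/k)$ if both are cores, and $P_{ij}/q=\Theta(1)$ otherwise.*

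**Lemma 2 (Stability).** *If also $\theta\ge4$ and $\omega\in[\frac12,1]$, then for large $k$ the points constructed in Lemma 1 satisfy the hypothesis of Proposition 1(ii).*

The proofs are in Appendices B and C.

**Proof of Theorem 1.** If no $k_0(\theta)$ exists, the conclusion fails along a sequence of admissible triples with $k\to\infty$. We have $1\le aq+bq\le2$ and $b/a\in[e^\theta/2,e^\theta]$. A subsequence therefore satisfies (7), with $\omega\in[\frac12,1]$.

For large $k$ along this subsequence, Lemmas 1 and 2 give a local minimizer $H$ that is strict up to rotation. Cores and spikes have different norms, so no class is collapsed. By (2) and Lemma 1,
$$
\mathcal L_{\rm SC}(H)=\log(m-1)+\frac{a(a-1)}{m(m-1)}\log k+O(1).
$$
The feasible point $h_i=\sqrt\beta\,\mu_{y_i}$ has loss
$$
\log\big(m-1+(n-m)e^{-\beta k/(k-1)}\big)=\log(m-1)+o(1).
$$
The coefficient of $\log k$ is at least $a^2/(2m^2)$, which is bounded away from zero. So the stated gap holds for large $k$, a contradiction. ∎

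The cores can be chosen in $\binom ma^k$ ways, and these choices give spurious minimizers with distinct Gram matrices.

### D. Stationary Points

A *group* is a maximal set of samples with the same label and the same embedding. For a group $g$ and a class $c$, define
$$
B(g)=\sum_{i,j\in g}B_{ij},\qquad \ell_c=\sum_{i\in c}\sum_{l\notin c}P_{il}>0.
$$
The rows of $P$ and $Q$ sum to one, so
$$
\sum_{i,j\in c}A_{ij}=-\ell_c.\tag{8}
$$
The next lemma, proved in Appendix D, holds at every temperature.

**Lemma 3.** *If class $c$ is not collapsed at a stationary point, then $\sum_{g\subset c}B(g)\le-\ell_c$. In particular, $B\not\succeq0$, and $c$ contains a group of size at least two.*

**Proof of Theorem 2.** Let $H$ be a local minimizer. It suffices to prove that $\operatorname{rank}H<d$. Then Proposition 1(iii) gives global optimality and $B\succeq0$, and Lemma 3 gives NC.

Suppose first that $d\ge n-k$. By Lemma 3, class $c$ has at most $n_c-1$ groups, so there are at most $n-k$ groups in all. Any column of (4) is a linear relation among their embeddings. The relation is non-trivial, because $B_{il}>0$ when $y_i\ne y_l$. Hence $\operatorname{rank}H\le n-k-1<d$.

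Now suppose that $d\ge k+n_{\max}+\beta$. Let $\mathcal N$ be the set of non-collapsed classes. For $c\in\mathcal N$, let $U_c$ be the space orthogonal to the embeddings of class $c$ and of all collapsed classes. Then $\dim U_c\ge d-n_{\max}-(k-1)\ge\beta+1$.

Fix a group $g\subset c$ and a unit vector $z\in U_c$. Set $v_i=z$ for $i\in g$, and $v_i=0$ otherwise. Proposition 1(i), with the choice $t=0$ in (5), gives
$$
0\le B(g)+\frac12\sum_{i\in g}\ \sum_{l:\,y_l\in\mathcal N\setminus\{c\}}(P_{il}+P_{li})(z\cdot h_l)^2.
$$
Average over $z$ in an orthonormal basis of $U_c$. The average of $(z\cdot h_l)^2$ is at most $\beta/(\beta+1)$. Summing over all $g\subset c$ and $c\in\mathcal N$, and applying Lemma 3, we obtain
$$
\sum_{c\in\mathcal N}\ell_c\le\frac{\beta}{\beta+1}\sum_{c\in\mathcal N}\ell_c.
$$
Thus $\mathcal N$ is empty, and $\operatorname{rank}H\le k<d$. ∎

Under (1), the argument of [6] gives NC at all stationary points. We can say exactly which class sizes allow this conclusion without a temperature condition.

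**Corollary 4.** *If all classes have size two, NC holds at every stationary point, for all $k$, $d$ and $\tau$. For every $m\ge3$, there is an instance with classes of size $m$ and $d>k$ that has a stationary point with no collapsed class.*

*Proof.* The first claim follows from Lemma 3. For the second, use Lemma 1 with $a=2$ and $b=m-2$. Appending zero coordinates, if needed, preserves (4). ∎

## IV. Discussion

Although global minimizers of the SC loss collapse at every temperature, local minimizers of (3) need not. For embeddings of high dimension, the worst case is governed by the product $\tau d$, and the transition lies between $1/4$ and $1$. Our examples use temperatures far below those common in practice. They limit what a landscape theorem can assert, and do not show that a typical training run fails.

Several questions remain. We have not found the exact constant, and our compactness argument gives no numerical value for $k_0$. The temperature bound in Theorem 2 requires $d>k+n_{\max}$, so we do not determine the threshold for classes larger than the dimension, nor for a small number of classes. Finally, the construction uses the interior of the ball and makes no claim about embeddings constrained to the sphere.

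## Appendix A: Proof of Proposition 1

(i) The active constraints have non-zero gradients supported on different columns, so these gradients are linearly independent. Under this qualification, a local minimizer satisfies the KKT conditions, and the Hessian of the Lagrangian is non-negative on directions orthogonal to all active gradients [15, Theorems 12.1 and 12.5].

(ii) Replacing $H$ by $H+V$ changes $G$ by $E+V^\top V$, and $\langle B,E\rangle=0$ by (4). Taylor expansion gives
$$
L(H+V)-L(H)=\sum_i\lambda_i\big(\beta-\|h_i+v_i\|^2\big)+\Psi(V)+O(\|V\|^3).\tag{9}
$$
Suppose that feasible points $H_s\to H$ lie outside the orbit of $H$ and have $L(H_s)\le L(H)$. Replace each $H_s$ by a point of its own orbit nearest to $H$. Then $H_s=H+t_sV_s$, where $0<t_s\to0$, $\|V_s\|=1$, and $V_s$ is orthogonal to all $\Omega H$ with $\Omega$ skew-symmetric. Pass to a subsequence with $V_s\to V$.

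The terms of the sum in (9) are non-negative, so each is $O(t_s^2)$. Dividing these terms by $t_s$ shows that $V$ is tangent. Dividing (9) by $t_s^2$ shows that $\Psi(V)\le0$. Since $V$ is a unit vector orthogonal to all $\Omega H$, this contradicts the hypothesis.

(iii) This is the argument of [6], [11]. Take a unit vector $z$ with $H^\top z=0$. For $V=zx^\top$ we have $E=0$, so (i) gives $x^\top Bx\ge0$. For a feasible $\widetilde H$ with Gram matrix $\widetilde G$, convexity now gives
$$
L(\widetilde H)-L(H)\ge\langle A,\widetilde G-G\rangle=\langle B,\widetilde G\rangle+\sum_i\lambda_i(\beta-\widetilde G_{ii})\ge0.\qquad∎
$$

## Appendix B: Proof of Lemma 1

Put $K=k-1$. Give cores type $0$ and spikes type $1$. For $s,t\in\{0,1\}$, let $G_{st},P_{st},A_{st}$ denote the entries for two distinct samples of types $s,t$ in one class. Primes denote entries across classes, and $Z_s$ is the normalizer for type $s$. From (6),
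$$
G_{00}=\xi^2,\qquad G_{01}=\xi\eta,\qquad G_{11}=\eta^2-\frac{r^2}{b-1},
$$
$$
G'_{00}=-\frac{\xi^2}K,\qquad G'_{01}=-\frac{\xi\eta}K,\qquad G'_{11}=-\frac{\eta^2}K.
$$

**Parameters.** We use unknowns $\sigma,\gamma>0$ and prescribe $G_{01}=\log(K\sigma)$ and $G_{11}=\log(K\gamma)$. This is achieved by
$$
\eta^2=\frac{\beta+(b-1)G_{11}}b,\qquad r^2=(b-1)(\eta^2-G_{11}),\qquad\xi=\frac{G_{01}}\eta,
$$
which also gives $\eta^2+r^2=\beta$. If $b=1$, no class has two spikes. We then regard $G_{11}$, $P_{11}=K\gamma/Z_1$ and $A_{11}=P_{11}-q$ as auxiliary quantities, and the rest of the proof is unchanged.

All estimates below are uniform for $(\sigma,\gamma)$ in compact subsets of $(0,\infty)^2$. We have $\eta^2=\theta k+O(\log k)$, so $r^2\ge0$ for large $k$. Moreover,
$$
\varepsilon:=\xi/\eta=O(\log k/k),\qquad\xi\to0,\qquad G'_{00},G'_{01}\to0,\qquad G'_{11}\to-\theta.
$$
The normalizers are
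$$
\begin{aligned}
Z_0&=(a-1)e^{\xi^2}+bK\sigma+K\big(ae^{G'_{00}}+be^{G'_{01}}\big),\\
Z_1&=aK\sigma+(b-1)K\gamma+K\big(ae^{G'_{01}}+be^{G'_{11}}\big).
\end{aligned}
$$
Since $(b-1)q=1-aq$, we get $qZ_s/K\to\zeta_s$, where
$$
\zeta_0=\nu\sigma+\alpha+\nu,\qquad\zeta_1=\alpha(\sigma+1+\omega)+(1-\alpha)\gamma.
$$
Consequently,
$$
\begin{aligned}
\tfrac1q\,(P_{01},P_{10},P_{11})&\to\Big(\frac\sigma{\zeta_0},\frac\sigma{\zeta_1},\frac\gamma{\zeta_1}\Big),\\
\tfrac kq\,(P_{00},P'_{00},P'_{01},P'_{10},P'_{11})&\to\Big(\frac1{\zeta_0},\frac1{\zeta_0},\frac1{\zeta_0},\frac1{\zeta_1},\frac{e^{-\theta}}{\zeta_1}\Big).
\end{aligned}\tag{10}
$$

**Stationarity equations.** Take multiplier $0$ on the cores and multiplier $A_{11}$ on the spikes. We check its sign at the end. Then $B$ is constant on the spike block of each class, including the diagonal. Because $\sum_je_{cj}=0$ and $\sum_{c'\ne c}\mu_{c'}=-\mu_c$, each column of $HB$ in class $c$ is a multiple of $\mu_c$. After division by $\eta$, the equation $HB=0$ becomes
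$$
b(A_{01}-A'_{01})+\varepsilon\big((a-1)A_{00}-aA'_{00}\big)=0,\tag{11}
$$
$$
b(A_{11}-A'_{11})+\varepsilon a(A_{01}-A'_{01})=0.\tag{12}
$$
Let $\Phi_k(\sigma,\gamma)$ be the pair of left-hand sides. It is continuous, and by (10) it converges locally uniformly to
$$
\Phi(\sigma,\gamma)=\nu\left(\frac\sigma{2\zeta_0}+\frac\sigma{2\zeta_1}-1,\ \ \frac\gamma{\zeta_1}-1\right).
$$

**Solving the equations.** The second component of $\Phi$ equals $\nu\alpha(\gamma-\sigma-1-\omega)/\zeta_1$. It vanishes, with non-zero gradient, on the line $\gamma=\sigma+1+\omega$, where $\zeta_1=\gamma$. On this line the first component is $\frac\nu2(f(\sigma)-2)$, with
$$
f(\sigma)=\frac\sigma{\nu\sigma+\alpha+\nu}+\frac\sigma{\sigma+1+\omega}.
$$
Since $a\ge2$, we have $1-\nu=\lim(a-1)q\ge\alpha/2>0$. Thus $f(0)=0$, $f'>0$, and $f(\infty)=1/\nu+1>2$. So $\Phi$ has a zero $x_*\in(0,\infty)^2$. Its Jacobian $J$ there is invertible, because the first component has non-zero derivative along the line.

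For any sufficiently small closed disc centered at $x_*$, the map $x\mapsto x-J^{-1}\Phi_k(x)$ sends the disc into itself once $k$ is large. Brouwer's fixed point theorem therefore gives zeros of $\Phi_k$ that converge to $x_*$. We use these zeros to define $H$.

**Sign of the multiplier.** Equation (11) gives $b(A_{01}-A'_{01})=O(\varepsilon)$. Since $a/b$ is bounded, (12) then gives
$$
bA_{11}=bA'_{11}+O(\log^2k/k^2).
$$
By (10), $kbA'_{11}\to\nu e^{-\theta}/\zeta_1>0$. Hence $A_{11}>0$ for large $k$. The spikes lie on the boundary and the cores lie in the interior, so $H$ is stationary. The claims about $P_{ij}$ follow from (10). ∎

## Appendix C: Proof of Lemma 2

We keep the notation of Appendix B, with $\sigma,\zeta_0,\zeta_1$ now evaluated at $x_*$. Let $I_0$ be the set of all $ka$ cores, and $I_1$ the set of all $kb$ spikes.

**Limiting weights.** By (10) and $\Phi(x_*)=0$,
$$
A_{00}/q\to-1,\qquad A_{01}/q\to0,\qquad A_{11}/q\to0.\tag{13}
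$$
Put $\kappa=\sigma/\zeta_1=\sigma/(\sigma+1+\omega)$ and $w=\alpha\nu/\sigma$. Then $\sigma/\zeta_0=2-\kappa$, and (10) gives
$$
\begin{aligned}
qka^2P'_{00}&\to p_{00}:=(\alpha/\nu)(2-\kappa)w, &\qquad qkabP'_{01}&\to p_{01}:=(2-\kappa)w,\\
qkabP'_{10}&\to p_{10}:=\kappa w, & qkb^2P'_{11}&\to p_{11}:=\omega\kappa w.
\end{aligned}\tag{14}
$$
We have $\alpha/\nu\le2e^{-4}<0.04$ and $\alpha+\nu\ge1$. Therefore $2-\kappa=\sigma/\zeta_0<1/\nu<1.04$, and
$$
0.96<\kappa<1,\qquad p_{00}<w/2.\tag{15}
$$
Multiplying (8) by $q$ and passing to the limit with (13) and (14), we find
$$
\alpha(1-\nu)=p_{00}+2w+p_{11}.\tag{16}
$$

**Coordinates for a direction.** The cores sum to zero, and so do the spikes. The matrix $\frac1{kb}\sum_{j\in I_1}h_jh_j^\top$ has eigenvalue $\eta^2/K$ on the span of the $\mu_c$, and $(\eta^2-G_{11})/k$ on its complement. Hence, in operator norm,
$$
\frac1{kb}\sum_{j\in I_1}h_jh_j^\top=\theta I+o(1).\tag{17}
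$$
In particular, the $d+1$ spikes are affinely independent. Any direction $V$ can thus be written on the spikes as $v_j=z+Th_j$, for a vector $z$ and a $d\times d$ matrix $T$.

Let $V$ be tangent. Adding $\Omega H$, with $\Omega$ skew-symmetric, preserves tangency and leaves $E$ unchanged. It also leaves $\langle B,V^\top V\rangle$ unchanged, since $HB=0$. We may therefore assume that $T$ is symmetric, and must prove $\Psi(V)>0$ for $V\ne0$.

For $i\in I_0$, put $u_i=v_i+Th_i$, and let $u$ be the mean of these vectors. Define
$$
X=\frac1{ka}\sum_{i\in I_0}\|u_i-u\|^2,\qquad Y=\frac1{kb}\sum_{j\in I_1}\|Th_j\|^2,\qquad R=\|u\|^2+\|z\|^2+X+Y.
$$
Then $R>0$ unless $V=0$. Below, $o(R)$ denotes $R$ times a quantity that tends to zero uniformly in $V$. For $i\in I_0$ and $j,l\in I_1$,
$$
E_{ij}=u_i\cdot h_j+z\cdot h_i,\qquad E_{jl}=z\cdot h_j+(z+2Th_j)\cdot h_l,\qquad E_{jj}=0.\tag{18}
$$
The last equality is tangency. We now bound the parts of (5).

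**The term involving $B$.** Since $HB=0$, we may replace $V$ by $V-TH$ in $\langle B,V^\top V\rangle$. The spike columns become $z$, and the core columns become $x_i=u_i-2Th_i$. Each core is $\varepsilon$ times the mean of the spikes of its class. By Jensen's inequality,
$$
\frac1{ka}\sum_{i\in I_0}\|x_i-u_i\|^2\le4\varepsilon^2Y.\tag{19}
$$
The core–core block contributes
$$
A'_{00}\Big\|\sum_{i\in I_0}x_i\Big\|^2+(A_{00}-A'_{00})\sum_c\Big\|\sum_{i\in I_0\cap c}x_i\Big\|^2-A_{00}\sum_{i\in I_0}\|x_i\|^2.
$$
For large $k$ we have $A_{00}-A'_{00}<0$. By Cauchy–Schwarz, this contribution is at least
$$
A'_{00}\Big\|\sum_{i\in I_0}x_i\Big\|^2+\big((a-1)A_{00}-aA'_{00}\big)\sum_{i\in I_0}\|x_i\|^2.
$$
The remaining blocks contribute
$$
2b(A_{01}+KA'_{01})\sum_{i\in I_0}x_i\cdot z+kb^2(A_{11}+KA'_{11})\|z\|^2.
$$
Multiplying by $q/k$ and using (13), (14) and (19), we get
$$
\frac qk\langle B,V^\top V\rangle\ge p_{00}\|u\|^2-\alpha(1-\nu)(\|u\|^2+X)+2w\,u\cdot z+p_{11}\|z\|^2-o(R).\tag{20}
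$$

**Variance in the core rows.** For large $k$ we have $G_{st}>0>G'_{st}$, so $P_{st}\ge P'_{st}$. In row $i\in I_0$, keep only the spike entries and lower all their weights to $P'_{01}$. The spikes sum to zero, so (18) gives
$$
\operatorname{Var}_i\ge P'_{01}\sum_{j\in I_1}(u_i\cdot h_j)^2.
$$
By (14) and (17),
$$
\frac qk\sum_{i\in I_0}\operatorname{Var}_i\ge\theta p_{01}(\|u\|^2+X)-o(R).\tag{21}
$$

**Variance in the spike rows.** Fix $j\in I_1$ and $t\in\mathbb R$. The cores sum to zero, so
$$
\sum_{i\in I_0}(E_{ij}-t)^2=ka(u\cdot h_j-t)^2+\sum_{i\in I_0}\big((u_i-u)\cdot h_j+z\cdot h_i\big)^2.
$$
For the spike entries, add and subtract the term $l=j$. It equals $t^2$, which is at most $2(z\cdot h_j-t)^2+2(z\cdot h_j)^2$. Thus
$$
\sum_{l\in I_1\setminus\{j\}}(E_{jl}-t)^2\ge(kb-2)(z\cdot h_j-t)^2+\sum_{l\in I_1}\big((z+2Th_j)\cdot h_l\big)^2-2(z\cdot h_j)^2.
$$
Weight these two sums by $P'_{10}$ and $P'_{11}$, and minimize over $t$. With $M_0=kaP'_{10}$ and $M_1=(kb-2)P'_{11}$, this gives
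$$
\begin{aligned}
\operatorname{Var}_j\ge{}&\frac{M_0M_1}{M_0+M_1}\big((u-z)\cdot h_j\big)^2+P'_{10}\sum_{i\in I_0}\big((u_i-u)\cdot h_j+z\cdot h_i\big)^2\\
&+P'_{11}\sum_{l\in I_1}\big((z+2Th_j)\cdot h_l\big)^2-2P'_{11}(z\cdot h_j)^2.
\end{aligned}
$$
Sum over $j$ and multiply by $q/k$. Since $\sum_{j\in I_1}h_j=0$, deleting $z\cdot h_i$ cannot increase the second term, and the mean of $\|z+2Th_j\|^2$ is $\|z\|^2+4Y$. The last term contributes $O(\|z\|^2/(kb))$. Also, $qbM_0\to p_{10}$ and $qbM_1\to p_{11}$. By (14) and (17),
$$
\frac qk\sum_{j\in I_1}\operatorname{Var}_j\ge\theta\left[\frac{p_{10}p_{11}}{p_{10}+p_{11}}\|u-z\|^2+p_{10}X+p_{11}(\|z\|^2+4Y)\right]-o(R).\tag{22}
$$

**Positivity.** Add (20) to half of (21) and half of (22). With (14) and (16), we obtain
$$
\frac qk\Psi(V)\ge wF_\theta(u,z)+\big((\theta-2-\omega\kappa)w-p_{00}\big)X+2\theta p_{11}Y-o(R),\tag{23}
$$
where
$$
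\begin{aligned}
F_\theta(u,z)={}&\Big(\frac\theta2(2-\kappa)-2-\omega\kappa\Big)\|u\|^2+2u\cdot z\\
&+\omega\kappa\Big(1+\frac\theta2\Big)\|z\|^2+\frac{\theta\,\omega\kappa}{2(1+\omega)}\|u-z\|^2.
\end{aligned}
$$
By (15), the coefficient of $X$ in (23) is at least $w/2$. The coefficient of $Y$ is positive.

With $\omega$ and $\kappa$ held fixed, $F_\theta$ is non-decreasing in $\theta$, so $F_\theta\ge F_4$. Expanding both sides verifies the identity
$$
\begin{aligned}
F_4={}&\frac{\kappa(1-\omega)}{\omega(1+\omega)}\|\omega u+z\|^2+2(1-\kappa)\Big\|u+\frac z2\Big\|^2\\
&+\left[\kappa(1+\omega)\Big(3-\frac1\omega\Big)-\frac{1-\kappa}2\right]\|z\|^2.
\end{aligned}
$$
For $\omega\in[\frac12,1]$, the first coefficient is non-negative and the bracket is at least $2\kappa-\frac12>1$. Therefore
$$
F_\theta(u,z)\ge2(1-\kappa)\|u+z/2\|^2+\|z\|^2.
$$
Since $\kappa<1$, this form is positive definite, with a constant that does not depend on $k$. The right-hand side of (23) is thus at least $(c_0-o(1))R$ for a constant $c_0>0$. For large $k$, it follows that $\Psi(V)>0$ whenever $V\ne0$. ∎

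## Appendix D: Proof of Lemma 3

We first show that
$$
A_{ij}\ge\tfrac12(\lambda_i+\lambda_j)\qquad\text{if }y_i=y_j\text{ and }h_i\ne h_j.\tag{24}
$$
This is the comparison behind [6, Lemma 1], with the multipliers retained. Put $\delta=h_i-h_j$. Subtract columns $i$ and $j$ of (4), and take the inner product with $\delta$:
$$
A_{ij}\|\delta\|^2=\lambda_i\,h_i\cdot\delta-\lambda_j\,h_j\cdot\delta+\sum_{l\ne i,j}(A_{il}-A_{jl})(G_{il}-G_{jl}).
$$
Since $Q_{il}=Q_{jl}$ for $l\ne i,j$, twice the last sum equals
$$
\sum_{l\ne i,j}(P_{li}-P_{lj})(G_{li}-G_{lj})+\sum_{l\ne i,j}(P_{il}-P_{jl})(G_{il}-G_{jl}).
$$
The first sum is non-negative term by term. For the second, rows $i$ and $j$ of $P$ are the softmaxes of $(G_{ij},(G_{il})_{l\ne i,j})$ and $(G_{ij},(G_{jl})_{l\ne i,j})$. These vectors agree in their first coordinate. The softmax is the gradient of a convex function, hence monotone, so the second sum is non-negative as well.

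If $\lambda_i>0$, then $\|h_i\|\ge\|h_j\|$, which gives $h_i\cdot\delta\ge\|\delta\|^2/2$. Likewise, $-h_j\cdot\delta\ge\|\delta\|^2/2$ if $\lambda_j>0$. This proves (24).

Now let $c$ be a non-collapsed class, and let $D$ be the set of ordered pairs in $c$ whose members lie in different groups. Every $i\in c$ occurs in $D$ in both positions. By (24), $\sum_{(i,j)\in D}A_{ij}\ge\sum_{i\in c}\lambda_i$. Together with (8), this gives
$$
\sum_{g\subset c}B(g)=\sum_{i\in c}\lambda_i-\ell_c-\sum_{(i,j)\in D}A_{ij}\le-\ell_c.
$$
Some group therefore has $B(g)<0$, so $B\not\succeq0$. This group has at least two members, because $B(\{i\})=\lambda_i\ge0$. ∎
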